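# The Price of Combining Online Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the squared loss, an average of two hypotheses is statistically about as easy to learn as its two members. We show that it is not computationally as easy. If one-way functions exist, then for every $\zeta>0$ there are two families, one of them linear, that each admit a polynomial-time online learner with regret $T^\zeta$, while every polynomial-time algorithm has regret $\Omega(\sqrt T)$ against their averages. This holds on well-specified i.i.d. data, and the exponent $1/2$ is optimal. We then determine the price of combining any $p$ learners whose regrets $R_1,\dots,R_p$ are at least logarithmic. Against mixture weights $\boldsymbol\alpha$, it is $\sum_k\alpha_kR_k+\sum_k\alpha_k(1-\alpha_k)\sqrt{TR_k}$. An efficient algorithm attains this rate without knowing the weights or the regrets. No black-box method improves it by more than a constant factor without exponentially many calls to the learners.

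## 1 Introduction

A common way to build a predictor is to add up components from different families, each with its own learning algorithm. Additive models, residual corrections and boosting all have this form. Statistical theory supports the practice: a sum of a few components can typically be estimated at the rate of its hardest component [21]. One would like the same to be true of efficient algorithms.

Mohri and Yang [15], building on deep boosting [6], proved a statement of this kind for online learning. Their algorithm SOL.Boost combines learners for families $\mathcal H_1,\dots,\mathcal H_p$. Its regret against an ensemble is the average of the base regrets, weighted by the mixture weights of that ensemble, plus $O(\sqrt{T\log p})$. However, the base learners are run on linearized losses, which discards curvature. Two learners with squared-loss regret $R$ yield an ensemble with regret of order $\sqrt{TR}$, so logarithmic regret becomes $\sqrt T$ regret.

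This paper asks whether that loss can be avoided. In Section 3, we show that it cannot, even for an algorithm that knows the families and the code of their learners. Assuming one-way functions, efficient learnability at a fast rate is not preserved by averaging with a linear model. In Section 4, we give an algorithm whose regret against mixture weights $\boldsymbol\alpha$ is of order

$$
\Lambda(\boldsymbol\alpha,\mathbf R)=\sum_{k=1}^p\alpha_kR_k+I(\boldsymbol\alpha,\mathbf R),
\qquad
I(\boldsymbol\alpha,\mathbf R)=\sum_{k=1}^p\alpha_k(1-\alpha_k)\sqrt{TR_k}.
\tag{1}
$$

This improves on SOL.Boost when one weight is close to one. In Section 5, we prove unconditionally that (1) is the optimal black-box rate for every $\boldsymbol\alpha$, unless the number of calls to the base learners is exponential in their regrets. We also show that exponentially many calls do restore the fast rate.

## 2 Notation and preliminaries

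The horizon $T\ge2$ is known. At round $t$, the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in[-1,1]$, receives $y_t\in[-1,1]$ and pays $(\hat y_t-y_t)^2$. We write $L_t(\cdot)$ for the cumulative loss of a function or an algorithm after $t$ rounds. An *$R$-learner* for $\mathcal H\subseteq[-1,1]^{\mathcal X}$ is a deterministic algorithm $\mathcal A$ with $L_T(\mathcal A)-L_T(h)\le R$ for all $h\in\mathcal H$ and all sequences. The base regrets $R_k$ always lie in $[1,T]$.

All families are *star-shaped*: if $h\in\mathcal H$ and $\theta\in[0,1]$, then $\theta h\in\mathcal H$. An *ensemble* with weights $\boldsymbol\alpha$ in the simplex $\Delta_p$ is a function $\sum_k\alpha_kh_k$ with $h_k\in\mathcal H_k$. For convex families, the ensembles make up $\operatorname{conv}(\bigcup_k\mathcal H_k)$, the benchmark of [15].

We use three standard results. In the first two, there are $M$ experts with predictions in $[-1,1]$.

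* **Exponential weights** [5, Section 3.3]. The average $\mathcal B$ of the experts with weights $e^{-L_{t-1}(i)/8}$ satisfies $e^{-L_t(\mathcal B)/8}\ge\frac1M\sum_ie^{-L_t(i)/8}$ for all $t$. In particular, its regret is at most $8\log M$.
* **Hedge** [5, Theorem 2.2]. For linear losses $u\mapsto g_tu$ with $|g_t|\le1$, a weighted average of the experts has regret at most $\sqrt{2T\log M}$.
* **Linear regression** [1, 23]. For features and comparator weights in $[-1,1]^d$, the clipped Vovk–Azoury–Warmuth forecaster runs in polynomial time and has regret at most $d(1+\log(1+T))$ at every time $t\le T$.

A squared-loss learner $\mathcal A$ can be run on linear losses as follows. Fix $\theta\in(0,\frac12]$. The algorithm $\mathcal A[\theta]$ obtains the prediction $o_t$ of $\mathcal A$, clips it to $\bar o_t\in[-\theta,\theta]$, and outputs $a_t=\bar o_t/\theta$. On receiving $g_t\in[-1,1]$, it sets $\tilde g_t=g_t$ if $o_t=\bar o_t$, and $\tilde g_t=\operatorname{sign}(o_t)$ otherwise. It then gives $\mathcal A$ the label $z_t=\bar o_t-\tilde g_t/2\in[-1,1]$. The treatment of clipping is in the spirit of [8].

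**Lemma 1.** *If $\mathcal A$ is an $R$-learner for $\mathcal H$, then for all $h\in\mathcal H$ the outputs of $\mathcal A[\theta]$ satisfy*

$$
\sum_{t=1}^Tg_t\,(a_t-h(x_t))\le\theta\sum_{t=1}^T(a_t-h(x_t))^2+\frac R\theta .
$$

*Proof.* Let $v_t=\theta h(x_t)$. By construction, $|o_t-z_t|\ge|\bar o_t-z_t|$ and $(\tilde g_t-g_t)(\bar o_t-v_t)\ge0$. Hence

$$
(o_t-z_t)^2-(v_t-z_t)^2\ge\tilde g_t(\bar o_t-v_t)-(\bar o_t-v_t)^2\ge g_t(\bar o_t-v_t)-(\bar o_t-v_t)^2.
$$

The left-hand sides sum to at most $R$, since $\theta h\in\mathcal H$. Divide by $\theta$. □

Our lower bounds make the members of an ensemble cancel each other. The next lemma shows how much of each member can be cancelled, and is the origin of the factor $1-\alpha_k$.

**Lemma 2.** *For every $\boldsymbol\alpha\in\Delta_p$ there is $\boldsymbol\omega\in[-1,1]^p$ with $\sum_k\alpha_k\omega_k=0$ and $|\omega_k|\ge(1-\alpha_k)/3$ for all $k$.*

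*Proof.* If some $\alpha_j\ge\frac12$, take $\omega_j=-(1-\alpha_j)/\alpha_j$ and $\omega_k=1$ for $k\ne j$. Otherwise, some prefix of $[p]$ has total weight $u\in[\frac14,\frac34]$. With $v=\min(u,1-u)$, take $\omega_k=-v/u$ on the prefix and $\omega_k=v/(1-u)$ elsewhere. □

We write $\sigma_k\in\{\pm1\}$ for the sign of $\omega_k$, chosen arbitrarily if $\omega_k=0$.

## 3 Computational limits of structural online learning

The hardness results of this section assume one-way functions secure against polynomial-size circuits. By [13], for every polynomial $N=N(\lambda)$ there is then a pseudorandom generator $s\mapsto\psi_s$ from $\{\pm1\}^\lambda$ to $\{\pm1\}^N$. That is, for a uniform key $s$, no polynomial-size circuit distinguishes $\psi_s$ from a uniform string with non-negligible advantage.

In the lower bounds, an *efficient* algorithm is any family of randomized circuits of size polynomial in $T$. It may depend on the hypothesis families and need not predict with an ensemble. Our own learners run in polynomial time given a public table of features. Labels have polynomially many bits, and we ignore the $O(1)$ regret caused by rounding exponential weights.

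**Theorem 1.** *Assume that one-way functions exist, and let $\zeta\in(0,1)$. For an infinite sequence of horizons $T$, there are a family $\mathcal L$ of bounded linear functions of at most $T^\zeta$ features and a family $\mathcal G$ of polynomial-time computable functions with the following properties.*

1. *Each of $\mathcal L$ and $\mathcal G$ has a polynomial-time $T^\zeta$-learner.*
2. *The set of all ensembles of $\mathcal L$ and $\mathcal G$ has a $T^\zeta$-learner.*
3. *For every efficient algorithm and all large $T$, there is $f=\frac12(h_1+h_2)$, with $h_1\in\mathcal L$ and $h_2\in\mathcal G$, against which the algorithm has expected regret at least $\sqrt T/32$. The data are i.i.d., with $x$ uniform, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f(x)$.*

*Likewise, every efficient batch estimator given $T$ examples has mean squared error at least $1/(32\sqrt T)$ for some such $f$.*

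Theorem 3 below gives efficient regret $O(T^{(1+\zeta)/2})$ for any two families satisfying the first property. The exponent $1/2$ therefore cannot be increased.

Each member of $\mathcal G$ will be a large linear function, whose coefficients are a secret key, plus a small pseudorandom function generated from that key. A hypothesis cannot use the small part without also carrying the large part. If the large part fits the labels accurately, the labels reveal the key. If it does not, ordinary regression gains enough to make up for ignoring the small part. In an ensemble, the linear family cancels the large part, and only the pseudorandom function remains. The main work is to establish this dichotomy on every sequence, including those whose points are too degenerate to determine the key.

### 3.1 The base families

Given $\lambda\ge2$ and $N$, set

$$
r=2\lceil\log_2N\rceil,\qquad m=\lceil2\lambda\log_2(8\lambda+2)\rceil,\qquad\delta=\frac1{2\lambda\sqrt r},
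$$

and assume $N\ge2m$. Let $\mathcal X=[N]$. Each point $x$ has a feature vector $\mathbf a_x\in\{\pm1\}^\lambda$, and we write $\phi_w(x)=\langle w,\mathbf a_x\rangle/\lambda$. For $|\epsilon|\le\delta/16$, define

$$
\mathcal L=\{\phi_w:w\in[-1,1]^\lambda\},\qquad
\mathcal G_\epsilon=\{\theta(\phi_s+\epsilon\psi_s):s\in\{\pm1\}^\lambda,\ |\theta|\le\tfrac12\}.
$$

Call $v_1,\dots,v_r\in[-1,1]^\lambda$ a *triangular system* if there are distinct coordinates $j_1,\dots,j_r$ with $v_i(j_i)=1$ and $v_i(j_l)=0$ for $l<i$.

**Lemma 3.** *Uniformly random features have the following property with probability at least $1-2^{-\lambda}$. For every triangular system, fewer than $m$ points $x$ satisfy $\max_i|\langle v_i,\mathbf a_x\rangle|<\frac34$.*

*Proof.* Round each entry of the system to the nearest multiple of $1/(2\lambda)$. This preserves triangularity and changes each inner product by at most $\frac14$. It thus suffices to treat the at most $(4\lambda+1)^{\lambda r}$ rounded systems, with threshold $1$.

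Fix such a system and a point $x$. Reveal the coordinates of $\mathbf a_x$ outside $\{j_1,\dots,j_r\}$, and then $j_r,\dots,j_1$ in this order. Revealing $j_i$ determines $\langle v_i,\mathbf a_x\rangle$. Its two possible values differ by $2$, so at most one lies in $(-1,1)$. Hence all $r$ inner products lie in $(-1,1)$ with probability at most $2^{-r}$. As $N\le2^{r/2}$, the failure probability is at most

$$
(4\lambda+1)^{\lambda r}N^m2^{-rm}\le\big((4\lambda+1)^\lambda2^{-m/2}\big)^r\le2^{-\lambda}.\qquad\square
$$

We fix features with this property from now on. They allow us to list the possible keys under any distribution that is sufficiently spread out.

**Lemma 4.** *Let $\pi$ be a distribution on $\mathcal X$ with $\max_x\pi(x)\le1/(2m)$, and let $c\in[-1,1]^\lambda$. One can compute in polynomial time a list of at most $2^r\le4N^2$ keys that contains every $s\in\{\pm1\}^\lambda$ with $\|\phi_s-\phi_c\|_{L_2(\pi)}<\delta/2$.*

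*Proof.* Start with $J=\emptyset$. While there are $j\notin J$ and $v\in[-1,1]^\lambda$ with $v|_J=0$, $v(j)=1$ and $\|\phi_v\|_{L_2(\pi)}<\delta$, add $j$ to $J$. If this happened $r$ times, we would obtain a triangular system with

$$
\sum_{i=1}^r\mathbb E_{x\sim\pi}\langle v_i,\mathbf a_x\rangle^2<r\lambda^2\delta^2=\tfrac14 .
$$

By Lemma 3, this sum is at least $\frac12\cdot\frac9{16}>\frac14$. The process therefore stops with $|J|<r$. By rescaling, every $v$ with $v|_J=0$ and $\|v\|_\infty\ge1$ then has $\|\phi_v\|_{L_2(\pi)}\ge\delta$.

For each sign pattern on $J$, find $w\in[-1,1]^\lambda$ with that pattern minimizing $\|\phi_w-\phi_c\|_{L_2(\pi)}$, and list $\operatorname{sign}(w)$. For $s$ as in the statement, the pattern $s|_J$ gives $\|\phi_{w-s}\|_{L_2(\pi)}<\delta$. Thus $\|w-s\|_\infty<1$ and $\operatorname{sign}(w)=s$. Every step is a convex quadratic program, solvable in polynomial time [14]. □

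### 3.2 An efficient base learner

Let $q_0=m^2r$. For $q\le q_0$, define the convex set

$$
\mathcal M_{\theta,q}=\big\{\theta(\phi_w+\epsilon b):\ w\in[-1,1]^\lambda,\ \ b\colon\mathcal X\to[-1,1]\text{ depends only on }x\bmod q\big\}.
$$

Its members are linear in $\lambda+q$ features. Given the first $t$ examples, let $n_x$ be the number of occurrences of $x$, and let $\bar y(x)$ be their mean label, with $\bar y(x)=0$ if $n_x=0$. We use the inner product $\langle g,g'\rangle=\sum_xn_xg(x)g'(x)$ and its seminorm, so that $L_t(g)=L_t(\bar y)+\|g-\bar y\|^2$.

**Lemma 5.** *Let $\kappa=256\epsilon^2/\delta^2\le1$. From $\theta$ and the first $t$ examples, one can compute in polynomial time a modulus $q\le q_0$, a function $\hat f\in\mathcal M_{\theta,q}$ and a list $S_{t,\theta}$ of at most $2^r$ keys such that, for every key $s\notin S_{t,\theta}$,*

$$
L_t\big(\theta(\phi_s+\epsilon\psi_s)\big)\ge(1-\kappa)L_t(\hat f)+\kappa L_t(\bar y).
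\tag{2}
$$

*Proof.* Let $D$ consist of the $2m$ most frequent points of $\mathcal X$, and let $n^*=\min_{x\in D}n_x$. Put

$$
W=\sum_x\min(n_x,n^*)=2mn^*+\sum_{x\notin D}n_x .
$$

The product of the positive pairwise differences of $D$ is less than $N^{2m^2}\le2^{q_0}$. Since $\operatorname{lcm}(1,\dots,q_0)\ge2^{q_0}$ for $q_0\ge7$ [16], some $q\le q_0$ does not divide this product. The points of $D$ are distinct modulo this $q$.

Let $\hat f=\theta(\phi_c+\epsilon\hat b)$ minimize $L_t$ over $\mathcal M_{\theta,q}$. If $W=0$, the list is empty. Otherwise, obtain it from Lemma 4 with this $c$ and $\pi(x)=\min(n_x,n^*)/W\le1/(2m)$.

Fix a key $s$ and write $f=\theta(\phi_s+\epsilon\psi_s)$. Choose a function $b$ of $x\bmod q$, with values in $[-1,1]$, that agrees with $\psi_s$ on $D$. Set

$$
f_0=\theta(\phi_s+\epsilon b)\in\mathcal M_{\theta,q},\qquad u=f_0-\hat f,\qquad d=f-f_0.
$$

As $d$ vanishes on $D$, we have $\|d\|\le2|\theta\epsilon|\sqrt W$.

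Suppose that $\|u\|<\frac\delta4|\theta|\sqrt W$. Then $W>0$ and $\theta\ne0$, and

$$
\|\phi_s-\phi_c\|_{L_2(\pi)}\le\frac{\|u\|}{|\theta|\sqrt W}+2|\epsilon|<\frac\delta2,
$$

so $s$ is in the list.

For a key outside the list we therefore have $\|d\|\le\rho\|u\|$, where $\rho=8|\epsilon|/\delta\le\frac12$. Let $e=\bar y-\hat f$. Optimality of $\hat f$ over a convex set gives $\langle e,u\rangle\le0$. Consequently,

$$
L_t(f)-L_t(\hat f)=\|u+d\|^2-2\langle e,u+d\rangle\ge\tfrac14\|u\|^2-2\rho\|e\|\|u\|\ge-4\rho^2\|e\|^2 .
$$

Since $4\rho^2=\kappa$ and $\|e\|^2=L_t(\hat f)-L_t(\bar y)$, this is (2). □

Learning the full table $\bar y$ costs about $N\log T$. By (2), only a fraction $\kappa$ of this cost enters the regret.

**Proposition 1.** *For $|\epsilon|\le\delta/16$, the family $\mathcal G_\epsilon$ has a $K(1+\epsilon^2N)$-learner running in time polynomial in $\lambda$, $N$ and $T$. Here $K=Cm^2r\log T$ for a sufficiently large absolute constant $C$.*

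*Proof.* Run $q_0+1$ linear regression forecasters. For each $q\le q_0$, one uses $\mathbf a_x/\lambda$ and the indicators of the residues modulo $q$. The last one uses the $N$ indicators of the points.

Let $\Theta=\{i/(2T):i\in\mathbb Z,\ |i|\le T\}$. An expert is specified by a forecaster, a time $\tau\in[T]$, a value $\theta\in\Theta$ and an index $i\le2^r$. It follows the forecaster through round $\tau$. Afterwards it predicts with $\theta(\phi_{s'}+\epsilon\psi_{s'})$, where $s'$ is the $i$th key of $S_{\tau,\theta}$, or with $0$ if there is no such key. The learner runs exponential weights over these polynomially many experts.

Fix $f=\theta(\phi_s+\epsilon\psi_s)$. Rounding $\theta$ to $\Theta$ changes $L_T(f)$ by at most $2$, so assume $\theta\in\Theta$. Let $\tau$ be the first time at which $s\in S_{\tau,\theta}$, or $T$ if there is none. Apply (2) at time $\tau-1$, together with the regret bounds of the forecasters competing with $\hat f$ and $\bar y$. The better of these two forecasters has loss at most

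$$
L_{\tau-1}(f)+(\lambda+q_0+\kappa N)(1+\log(1+T))
$$

at that time. For $\tau=1$ this holds trivially. Some expert follows that forecaster, loses at most $4$ in round $\tau$, and agrees with $f$ afterwards. Aggregation adds $O(r+\log(q_0T))$. Substituting $\kappa=1024\lambda^2r\epsilon^2$ completes the proof. □

### 3.3 Hardness of the ensembles

*Proof of Theorem 1.* Fix an integer $c\ge\max(2,1/\zeta)$. Let $\lambda$ be a large power of two, and set

$$
N=\lambda^{2c},\qquad T=N^2,\qquad\epsilon=N^{-1/2},\qquad\mathcal G=\mathcal G_\epsilon.
$$

The conditions $N\ge2m$ and $\epsilon\le\delta/16$ hold for large $\lambda$. Proposition 1 gives regret $2K=O(\lambda^2\log^4\lambda)\le T^\zeta$ for $\mathcal G$, and linear regression handles $\mathcal L$.

The ensembles are parametrized by a key and $\lambda+2$ bounded real numbers. Exponential weights over all keys and a grid of mesh $1/T$ has regret $O(\lambda\log T)\le T^\zeta$.

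For the lower bound, let $\beta=\epsilon/4$ and consider

$$
f_s=\tfrac12\big(-\tfrac12\phi_s\big)+\tfrac12\cdot\tfrac12(\phi_s+\epsilon\psi_s)=\beta\psi_s .
$$

First replace $\psi_s$ by a uniform string $\psi$. Fix $x$, and let $Z$ be a sample of at most $T$ examples. Only labels observed at $x$ carry information about $\psi(x)$. Each carries at most $\beta^2$ nats, since a sign of mean $\pm\beta$ has KL divergence at most $\beta^2$ from a uniform sign. The mutual information of $\psi(x)$ and $Z$ is thus at most $\beta^2T/N=\frac1{16}$. By Pinsker's inequality, $\mathbb E\big[\mathbb E[\psi(x)\mid Z]^2\big]\le\frac18$. Every estimate of $\beta\psi(x)$ from $Z$ therefore has mean squared error at least $\frac78\beta^2$.

Given a string $\psi$, a polynomial-size circuit can generate the sample, run an efficient estimator at a fresh point, and accept with probability one quarter of the squared error. By pseudorandomness, the mean squared error for $f_s$, averaged over $s$, is at least

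$$
\tfrac78\beta^2-\lambda^{-\omega(1)}\ge\frac{\beta^2}2=\frac1{32\sqrt T}.
$$

This proves the batch statement. The expected regret of an online algorithm against $f_s$ equals $\sum_t\mathbb E(\hat y_t-f_s(x_t))^2$. Applying the same bound to each round and then choosing the worst $s$ proves the third property. □

The construction extends to arbitrary weights and base regrets.

**Theorem 2.** *Under the assumption and for the horizons of Theorem 1, let $\boldsymbol\alpha\in\Delta_p$ and $R_1,\dots,R_p\in[T^\zeta,T]$. There are families $\mathcal H_k$ with polynomial-time $R_k$-learners such that every efficient algorithm, for all large $T$, has expected regret at least $T^{-\zeta}I(\boldsymbol\alpha,\mathbf R)-1$ on some sequence, against some ensemble with weights $\boldsymbol\alpha$.*

*Proof.* Now take $N=T$. Let $\epsilon_k$ be the largest power of two not exceeding $\sqrt{R_k/(2KT)}$. For large $C$ we have $\epsilon_k\le(2K)^{-1/2}\le\delta/16$. With $\boldsymbol\omega$ from Lemma 2, set $\mathcal H_k=\mathcal G_{\sigma_k\epsilon_k}$. Proposition 1 gives regret at most $K+R_k/2\le R_k$. For each $s$, one ensemble with weights $\boldsymbol\alpha$ is

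$$
\sum_k\alpha_k\frac{\omega_k}2(\phi_s+\sigma_k\epsilon_k\psi_s)=\beta\psi_s,\qquad
\beta=\frac12\sum_k\alpha_k|\omega_k|\epsilon_k\ge\frac{I(\boldsymbol\alpha,\mathbf R)}{17\,T\sqrt K}.
$$

On the sequence $x_t=t$, $y_t=\psi_s(t)$, its loss is $T(1-\beta)^2\le T-\beta T$. For uniform $s$, pseudorandomness gives $\mathbb E\sum_ty_t\hat y_t=o(1)$, so the algorithm has expected loss at least $T-1$. Finally, $17\sqrt K\le T^\zeta$ for large $T$. □

The separation is not specific to the squared loss. It covers the logistic and exponential surrogates used in boosting.

**Corollary 1.** *Let $\Phi$ be a strongly convex, Lipschitz function on $[-1,1]$ with a polynomial-time computable derivative and $\Phi'(0)<0$. Consider the loss $\Phi(y\hat y)$ with $y\in\{\pm1\}$. If one-way functions exist, then for every $\zeta\in(0,1)$ there are two families, each with polynomial-time regret $O(T^\zeta)$, whose ensembles have minimax regret $O(T^\zeta)$ but force regret $\Omega(\sqrt T)$ on every efficient algorithm.*

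*Proof.* Take $\mathcal L$ and $\mathcal G_\epsilon$ with $N=T$ and $\epsilon=T^{-1/2}$. The first two properties of Theorem 1 hold as before. Suppose $\Phi$ is $\mu$-strongly convex and $G$-Lipschitz. Apply Lemma 1 with $g_t=y_t\Phi'(y_ta_t)/G$ and $\theta=\min(\frac12,\frac\mu{2G})$. This turns any $R$-learner into one with $\Phi$-regret at most $GR/\theta$, which proves the upper bounds.

On the sequence of Theorem 2, the inequality $\Phi(u)\ge\Phi(0)+\Phi'(0)u$ shows that an efficient algorithm has expected loss at least $T\Phi(0)-o(1)$. The ensemble $\epsilon\psi_s/4$ has loss $T\Phi(\epsilon/4)=T\Phi(0)-\Omega(\sqrt T)$. □

The family $\mathcal G$ is not convex, but convexity does not help in combining learners. For fixed $s$, the segments $\{\theta\phi_s\}$ and $\{\theta(\phi_s+\epsilon\psi_s)\}$, $|\theta|\le\frac12$, are convex and have $f_s$ as an ensemble. The learners above work for them without knowing $s$. The lower bound persists if the algorithm also receives a statistically binding commitment to $s$ [17], which determines both segments: in the reduction, this can be replaced by a commitment to a fixed string.

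Hiding a pseudorandom key in the labels is an idea from work on computational sample complexity [9, 20]. Lemma 3 is a real-valued analogue of the subspace-evasive sets used in list decoding [12]. Computational obstacles to fast rates are also known for sparse linear regression [4, 24], where the difficulty is to select many features from a large dictionary. Theorem 1 involves only two components, each efficiently learnable at a fast rate on every sequence.

## 4 Algorithms for curved losses

Linearization is costly because the loss is curved only in the sum of the base predictions. Errors of different learners may cancel, so the curvature controls none of them individually. Suppose, however, that all families but one have total weight $b$. They can then cancel at most $2b$ of the error of the remaining family, which we call the *anchor*. The learner of the anchor can still benefit from the curvature.

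### 4.1 Anchor.Boost algorithm

Let $\Gamma=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$ and $\ell=\log((p+1)|\Gamma|^2)$, so that $\ell$ is of order $\log p+\log\log T$. We add a dummy index $0$, for which $\mathcal A_0[\cdot]$ always outputs $0$.

**Algorithm 1** Anchor.Boost

> **Input:** base learners $\mathcal A_1,\dots,\mathcal A_p$.
>
> Create a *unit* for each $(j,b,\theta)\in\{0,\dots,p\}\times\Gamma\times\Gamma$. It holds an anchor $\mathcal A_j[\theta/12]$, and an instance of Hedge over its own copies of $\mathcal A_k[\theta'/12]$ for $0\le k\le p$ and $\theta'\in\Gamma$.
>
> **For** $t=1,\dots,T$:
>
> 1. Each unit obtains $a_t$ from its anchor and $v_t$ from Hedge, and sets $u_t=a_t+bv_t$.
> 2. Predict by exponential weights over the values $u_t$, clipped to $[-1,1]$.
> 3. Receive $y_t$. Each unit sends $g_t=(u_t-y_t)/3$ to all its components.

**Theorem 3.** *Let $\mathcal A_k$ be an $R_k$-learner for $\mathcal H_k$, $k\in[p]$. Anchor.Boost runs $O(p^2\log^3T)$ copies of the base learners. On every sequence, its regret against every ensemble $f=\sum_k\alpha_kh_k$ is at most*

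$$
C\sum_{k=1}^p\alpha_k\Big[R_k+\ell+(1-\alpha_k)\sqrt{T(R_k+\ell)}\Big],
$$

*where $C$ is an absolute constant. This is $O(\Lambda(\boldsymbol\alpha,\mathbf R))$ when $\min_kR_k\ge\ell$.*

At a vertex of the simplex, the bound is the fast rate $R_k+\ell$ of model selection. When all weights are at most $\frac12$, it is the rate of SOL.Boost. The algorithm uses neither $\boldsymbol\alpha$ nor the $R_k$.

*Proof.* For $R\ge1$ and $0<A\le T$, choosing the largest $\theta\in\Gamma$ not exceeding $\sqrt{R/A}$ shows that

$$
\min_{\theta\in\Gamma}\ (\theta A+R/\theta)\le2R+3\sqrt{AR}.
\tag{3}
$$

Let $j$ be an index with $\alpha_j\ge\frac12$. If there is none, let $j=0$, with $\alpha_0=0$ and $h_0=0$. Let $b$ be the smallest element of $\Gamma$ that is at least $1-\alpha_j$, so that $b\le2(1-\alpha_j)+1/T$. Consider a unit $(j,b,\theta)$, and write $f'=f-\alpha_jh_j$.

Lemma 1, inequality (3) with $A=T$, and the guarantee of Hedge give, for all $k\in[p]$,

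$$
\sum_tg_t(v_t-h_k(x_t))\le60\sqrt{TR_k}+\sqrt{2T\ell},\qquad\sum_tg_tv_t\le\sqrt{2T\ell}.
$$

Sum the first inequality over $k\ne j$ with weights $\alpha_k$, and add the second with weight $b-(1-\alpha_j)$. This yields

$$
\sum_tg_t(bv_t-f'(x_t))\le60\sum_{k\ne j}\alpha_k\sqrt{TR_k}+b\sqrt{2T\ell}.
\tag{4}
$$

Since $|bv_t-f'(x_t)|\le2b$, we have $(a_t-\alpha_jh_j(x_t))^2\le2(u_t-f(x_t))^2+8b^2$. For $j\ne0$, Lemma 1 applied to $\alpha_jh_j\in\mathcal H_j$ therefore gives

$$
6\sum_tg_t(a_t-\alpha_jh_j(x_t))\le\sum_t(u_t-f(x_t))^2+4\theta b^2T+\frac{72R_j}\theta .
\tag{5}
$$

For $j=0$, the left-hand side is zero.

The regret of the unclipped unit equals $6\sum_tg_t(u_t-f(x_t))-\sum_t(u_t-f(x_t))^2$. Combine (4) and (5), and choose $\theta$ by (3) with $A=b^2T$. The regret of this unit is at most

$$
144R_j+216\,b\sqrt{TR_j}+360\sum_{k\ne j}\alpha_k\sqrt{TR_k}+6b\sqrt{2T\ell},
$$

where the first two terms are absent if $j=0$. Clipping does not increase the loss, and aggregation adds $8\ell$. To conclude, use $1\le2\alpha_j$ if $j\ne0$, $1\le2(1-\alpha_k)$ for $k\ne j$, and $b\le2\sum_{k\ne j}\alpha_k+1/T$. □

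The Hedge step inside a unit is essentially SOL.Boost [15]. Running a grid of curvature parameters follows MetaGrad [10], and adding the outputs of learners that share a gradient appears in [7]. Other online methods select among families [11] or compete with the span of a base class [2, 18]. The gap between selection and convex aggregation of fixed functions [22] is statistical and requires many functions. The term $I(\boldsymbol\alpha,\mathbf R)$ has a different cause and is already present for $p=2$.

## 5 Black-box combination

A *combiner* is a possibly randomized online algorithm that accesses the base learners only through calls. A call submits an index $k$, any labeled history of length less than $T$, and a point. It returns the prediction of $\mathcal A_k$. Copying, rewinding and synthetic data are thus allowed, and other computation is free. In this model, Theorem 3 is tight up to a constant factor, with no complexity assumption.

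**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $Q\ge1$, $\boldsymbol\alpha\in\Delta_p$ and $C\log(pQT)\le R_k\le T$ for all $k$. For every combiner making at most $Q$ calls, there are one-dimensional convex families $\mathcal H_k$, $R_k$-learners for them, and a sequence on which its expected regret against some ensemble with weights $\boldsymbol\alpha$ is at least $\Lambda(\boldsymbol\alpha,\mathbf R)/100$.*

*Proof.* Let $\mathcal X=[T]$ and $x_t=t$. Draw independent uniform signs $y_t$ and $\xi_t$. Take $\boldsymbol\omega$ from Lemma 2 and set $\epsilon_k=\sqrt{R_k/(32T)}$. Using independent coins, let $h_k(t)=y_t$ with probability $\epsilon_k$, and $h_k(t)=\sigma_k\xi_t$ otherwise. Put $\mathcal H_k=\{\theta h_k:|\theta|\le1\}$.

*The ensemble.* Let $f=\sum_k\alpha_k|\omega_k|h_k$. As $\sum_k\alpha_k\omega_k=0$,

$$
y_tf(t)=\sum_k\alpha_k|\omega_k|\,y_t(h_k(t)-\sigma_k\xi_t)\ge0 .
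$$

Also $y_tf(t)\le1$, so $(f(t)-y_t)^2\le1-y_tf(t)$. Hence

$$
\mathbb EL_T(f)\le T-T\sum_k\alpha_k|\omega_k|\epsilon_k\le T-I(\boldsymbol\alpha,\mathbf R)/17.
$$

Let $j$ be an index of largest weight. The function $\alpha_j\epsilon_jh_j$ is also an ensemble with weights $\boldsymbol\alpha$, and its expected loss is at most $T-\alpha_jR_j/32$. Since $\alpha_k\le\frac12$ for $k\ne j$ and $R_k\le T$, we have $\Lambda\le3I+\alpha_jR_j$. One of the two ensembles thus has expected loss at most $T-\Lambda/83$.

*The learners.* Let $\Theta=\{i/T:i\in\mathbb Z,\ |i|\le T\}$. Let $\mathcal B$ be exponential weights over the experts $\theta h$, indexed by $(\theta,h)\in\Theta\times\{\pm1\}^{\mathcal X}$. Say that a history of length $t$ *triggers* $k$ if

$$
L_t(\mathcal B)-\min_{\theta\in\Theta}L_t(\theta h_k)>R_k/2 .
$$

The learner $\mathcal A_k$ follows $\mathcal B$ until it is first triggered. It then starts exponential weights over $\{\theta h_k:\theta\in\Theta\}$. Its regret against $\mathcal H_k$ is at most $R_k/2+4+8\log(3T)+2\le R_k$.

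*The combiner.* Consider the ideal run, in which $\mathcal B$ answers every call. In this run, $\hat y_t$ is independent of $y_t$, so the expected loss is at least $T$. The calls depend only on the labels and on the coins of the combiner. Let $E_k$ be the event that a prefix of some submitted history triggers $k$.

For a fixed history and a uniform $h$, the guarantee of exponential weights reads

$$
\mathbb E_h\sum_{\theta\in\Theta}e^{(L_t(\mathcal B)-L_t(\theta h))/8}\le|\Theta|\le3T .
$$

If $h_k$ were uniform and independent of the labels, Markov's inequality and a union bound would give $\Pr[E_k]\le3QT^2e^{-R_k/16}$. Relative to that product law, the true law of $(y,h_k)$ has density $\prod_t(1+\epsilon_ky_th_k(t))$. The second moment of this density is $(1+\epsilon_k^2)^T\le e^{R_k/32}$. By the Cauchy–Schwarz inequality,

$$
\Pr[E_k]\le\big(3QT^2e^{-R_k/32}\big)^{1/2}\le\frac1{pT}.
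$$

Outside $\bigcup_kE_k$, the real and ideal runs coincide. The real expected loss is therefore at least $T-4$. For large $C$, the expected regret is at least $\Lambda/83-4\ge\Lambda/100$. Some realization of the construction attains this bound. □

The earlier lower bound of Beygelzimer et al. [2] for online gradient boosting is $\Omega(T/n)$ with $n$ calls per round, which is only a constant once $n\ge T$. Theorem 4 does not weaken until the number of calls is exponential in the smallest base regret. The next result shows that a restriction of this kind is necessary.

**Theorem 5.** *Let $\bar R=\sum_k(R_k+\ell)$. Given the $R_k$, there is a combiner that makes $Te^{O(\bar R)}$ calls and has expected regret $O(\bar R)$ against every ensemble, on every fixed sequence.*

*Proof.* A *free run* of $\mathcal A_k$ sees the true points but generates its own labels. At round $t$, it clips its prediction to $\mu_t\in[-\frac12,\frac12]$ and receives a random sign with mean $\mu_t$.

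Fix $f=\sum_k\alpha_kh_k$ and let $v_k=\alpha_kh_k/2\in\mathcal H_k$. Call a run *good* if $\sum_t(\mu_t-v_k(x_t))^2\le2R_k$. Let $P_0$ be the law of the labels in a free run, and let $P_1$ be the law of independent signs with means $v_k(x_t)$. Under $P_1$, the regret guarantee gives $\mathbb E\sum_t(\mu_t-v_k(x_t))^2\le R_k$. Thus $P_1(\text{good})\ge\frac12$ and

$$
\mathrm{KL}(P_1\|P_0)\le\mathbb E_{P_1}\sum_t\frac{(\mu_t-v_k(x_t))^2}{1-\mu_t^2}\le\frac43R_k .
$$

The inequality $P_1(E)\log\frac1{P_0(E)}\le\mathrm{KL}(P_1\|P_0)+\log2$ now yields $P_0(\text{good})\ge\frac14e^{-3R_k}$. Start $M_k=\lceil4e^{3R_k}\log(pT)\rceil$ independent free runs of each $\mathcal A_k$. With probability at least $1-1/T$, every $k$ has a good run.

Create an expert for each choice of one run $(\mu_{t,k})_t$ per learner. The expert holds fresh copies of the $\mathcal A_k$, with outputs $a_{t,k}$. It predicts the clipping $\bar u_t$ of $u_t=2\sum_ka_{t,k}$ to $[-1,1]$. With $g_t=(\bar u_t-y_t)/2$, it gives copy $k$ the label $\mu_{t,k}-g_t/2\in[-1,1]$. The regret guarantee of that copy expands to

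$$
\sum_tg_t(a_{t,k}-v_k(x_t))+\sum_t(a_{t,k}-\mu_{t,k})^2\le R_k+\sum_t(v_k(x_t)-\mu_{t,k})^2 .
$$

For a good run, the right-hand side is at most $3R_k$. Since $g_t(u_t-\bar u_t)\ge0$, an expert built from good runs has regret at most

$$
4\sum_tg_t(\bar u_t-f(x_t))\le4\sum_tg_t(u_t-f(x_t))\le24\sum_kR_k .
$$

Exponential weights over the $\prod_kM_k$ experts adds $O(\bar R)$, and the failure event adds at most $4$. □

The free runs form a fractional cover in the sense of [3], and the link between covers and fast online rates is classical [19]. Here the cover is extracted from the learners themselves. For two learners with a common regret $R\ge C'\log T$, where $C'$ is a large constant, Theorems 4 and 5 locate a threshold. The optimal regret against their averages is $\Theta(\sqrt{TR})$ with $e^{c_1R}$ calls and $O(R)$ with $e^{c_2R}$ calls, for absolute constants $0<c_1<c_2$.

## 6 Conclusion

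Fast rates survive the averaging of two families statistically but, if one-way functions exist, not computationally. Expression (1) gives the resulting price for all mixture weights. It is tight up to constants for black-box methods, and its second term is necessary up to a factor $T^\zeta$ for all efficient algorithms. In particular, linearizing the loss, as SOL.Boost does, is optimal in the worst case unless one family dominates the ensemble. Our hard family is designed for the purpose. It remains open whether the gap occurs for families in common use, and which additional properties of base learners would rule it out.
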